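# The damped *SLSPP*-algorithm converges in all one-consumer Cobb-Douglas economies if and only if its step size is at most one half

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *SLSPP*-algorithm of Kremers and Talman searches for an equilibrium in an economy with linear production technologies by repeatedly solving a linearized problem on the unit simplex. We let each iteration move a fixed fraction $t$ of the way to the solution found, so that $t=1$ is the original algorithm. For every $t\in(\frac12,1]$ we construct an economy with one Cobb-Douglas consumer and a unique equilibrium price vector in which the iterates approach a cycle from an open set of starting points. The size of this economy depends on $t$. The bound is exact: for $0<t\le\frac12$ the algorithm converges from every positive feasible starting point in every economy with one Cobb-Douglas consumer having positive budget shares and endowments.

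## 1 Introduction

This paper determines how long the steps of the *SLSPP*-algorithm can be without losing global convergence. Mathiesen [8] proposed to compute an equilibrium in an economy with linear production technologies from a sequence of linear complementarity problems (*SLCP*). Eaves [2] normalized the prices on the unit simplex and thereby made every subproblem solvable. Kremers and Talman [6] replaced the subproblems by linear stationary point problems (*SLSPP*). Using ideas of Kamiya and Talman [5], they solve each of these along a path that starts in the current price vector $p^k$. When the solution $q^k$ lies on the boundary, Mathiesen and Eaves continue from $p^k+t(q^k-p^k)$ for some $0<t<1$. Kremers and Talman can continue from $q^k$ itself as long as its prices are positive, and they count this as an improvement. They leave global convergence open.

All three algorithms are Newton methods, whose local theory goes back to Josephy [4]. Mathiesen observed failures on Scarf's unstable economies in [8], and he proved global convergence of his *SLCP* for one small example in [9]. General global results choose the step by a line search, as in Taji, Fukushima and Ibaraki [11] for strongly monotone problems, or from self-concordance estimates, as in [10] and [12]. For smooth convex minimization in general no fixed step is safe, see for instance [14, Proposition D.3]. The closest analogue we know is the affine scaling method for linear programming. It converges for step fractions up to $2/3$ by Tsuchiya and Muramatsu [13], and it can fail for $0.999$ by Mascarenhas [7].

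In this paper we use the same step size $t$ in every iteration and find the exact threshold for economies with one Cobb-Douglas consumer having positive shares and endowments. For every $t\in(\frac12,1]$ there is such an economy in which the algorithm has an attracting cycle. The equilibrium price vector is unique, and all prices at which no activity makes a profit are positive. The failure is therefore caused neither by multiple equilibria nor by vanishing prices. For $t\le\frac12$ the algorithm always converges, and this remains true for one CES consumer with an elasticity of substitution between one and two. Both parts depend on which solution of the linear problem is selected by the path of Kremers and Talman.

To obtain a cycle we prescribe the iterates and then fit a problem to them. This approach, including the use of a Gram matrix, is known from first-order optimization, see Goujaud, Dieuleveut and Taylor [3]. Here the form of the demand function is fixed, so the fitting has to be done by adding commodities and activities.

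Section 2 describes the economy and Section 3 the damped algorithm. The cycles are constructed in Section 4. Section 5 proves convergence for $t\le\frac12$ and examines a change in the units of measurement. Section 6 discusses what the results mean for the algorithm in [6].

## 2 The economy with one consumer and linear production technologies

There are $n+1$ commodities, and the activities are the columns of a matrix $A$. Let $e$ be the vector of ones, and let

$$S^n=\{p\ge0\mid e^\top p=1\},\qquad S^n_A=\{p\in S^n\mid p^\top A\le0\}.$$

We write $p>0$ if all components of $p$ are positive.

**Assumption 2.1** *The system $Ay\ge0$, $y\ge0$ has only the solution $y=0$.*

By a theorem of the alternative, $S^n_A$ then contains a positive vector. The consumer has an endowment $\omega>0$ and homothetic preferences with unit expenditure function $E$. Excess demand at $p>0$ equals

$$z(p)=\omega^\top p\,\frac{\nabla E(p)}{E(p)}-\omega. \tag{2.1}$$

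**Assumption 2.2** *The function $E$ is continuous, nondecreasing and homogeneous of degree one on $\Re^{n+1}_+$, and it vanishes on the boundary. On the interior it is positive and three times continuously differentiable. For every $p>0$,*

*i) $q^\top\nabla^2E(p)q<0$ unless $q$ is a multiple of $p$;*

*ii) $\nabla^3E(p)[q,q,q]\ge0$ for every $q\ge0$.*

Condition ii) is a form of the compatibility condition of Nesterov and Nemirovskii [10]. In a *Cobb-Douglas economy* we have $E(p)=\prod_ip_i^{\alpha_i}$ with $\alpha>0$ and $e^\top\alpha=1$, so that

$$z_i(p)=\alpha_i\,\omega^\top p/p_i-\omega_i. \tag{2.2}$$

**Property 2.1** *Assumption 2.2 holds in a Cobb-Douglas economy. It also holds for the CES function $E(p)=(\sum_i\alpha_ip_i^{1-\sigma})^{1/(1-\sigma)}$ with $\alpha>0$ and $1<\sigma\le2$.*

**Proof:**
Only i) and ii) need an argument. Put $\sigma=1$ in the Cobb-Douglas case. Let a random variable $u$ take the value $q_i/p_i$ with probability equal to the budget share of commodity $i$ at $p$. Let $b$ be its mean, and let $\mu_2,\mu_3$ be its central moments. Writing $1+xu=(1+xb)\bigl(1+\frac{x}{1+xb}(u-b)\bigr)$ and expanding in $x$ gives

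$$\frac{E(p+xq)}{E(p)}=1+bx-\frac{\sigma\mu_2}{2}x^2+\frac{\sigma\,(3b\mu_2+(1+\sigma)\mu_3)}{6}x^3+O(x^4).$$

This proves i). If $q\ge0$ then $b\ge0$ and $u-b\ge-b$, so $\mu_3\ge-b\mu_2$. The coefficient of $x^3$ is then at least $\sigma(2-\sigma)b\mu_2/6\ge0$. □

A point $q$ of a set $C$ is a *stationary point* of a function $f$ on $C$ if $(q-x)^\top f(q)\ge0$ for all $x\in C$. By Theorem 3.1 of [6], the normalized equilibrium price vectors are the positive stationary points of $z$ on $S^n_A$. Let $\Psi(p)=E(p)/\omega^\top p$. The next property is standard.

**Property 2.2** *There is exactly one equilibrium price vector $p^*$ in $S^n_A$, and it maximizes $\Psi$ on $S^n_A$.*

**Proof:**
A maximizer of $\Psi$ exists and is positive. It is stationary because $z(p)=\omega^\top p\,\nabla\log\Psi(p)$. Conversely, let $p^*>0$ be stationary and let $q\in S^n_A$, $q\ne p^*$. Assumption 2.2i) and stationarity give

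$$E(q)<\nabla E(p^*)^\top q\le\Psi(p^*)\,\omega^\top q.$$

Hence $p^*$ is the only maximizer. □

## 3 The damped sequence of linear stationary point problems

Given a positive vector $p^k\in S^n_A$, the problem $LSPP_k$ asks for a stationary point on $S^n_A$ of

$$z^k(q)=z(p^k)+\nabla z(p^k)q.$$

The algorithm in [6] starts in $p^k$ and follows a continuous path until it reaches a solution to $LSPP_k$. Each point on this path is a stationary point of $z^k$ on $S^n_A(\lambda)=(1-\lambda)p^k+\lambda S^n_A$ for some $\lambda\in[0,1]$. This is all we use about the pivot steps.

For $q\in S^n$ define

$$N=\frac{\omega^\top q}{\omega^\top p^k},\qquad b=\frac{\nabla E(p^k)^\top q}{E(p^k)},\qquad V=-\frac{q^\top\nabla^2E(p^k)q}{E(p^k)}.$$

Notice that $V\ge0$, with equality only for $q=p^k$.

**Definition 3.1** *A solution $q$ to $LSPP_k$ is* admissible *if $b<2$.*

**Lemma 3.1** *An admissible solution exists, and the solution at the end of any path as above is admissible. Every admissible solution satisfies*

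$$N\le b<2\qquad\text{and}\qquad V\le(b-N)(2-b). \tag{3.1}$$

**Proof:**
Differentiating (2.1) gives

$$z^k(q)=\frac{\omega^\top p^k}{E(p^k)}\Bigl((1+N-b)\nabla E(p^k)+\nabla^2E(p^k)q\Bigr)-\omega.$$

Since $\nabla E(p^k)^\top p^k=E(p^k)$ and $\nabla^2E(p^k)p^k=0$, it follows that

$$\frac{(q-p^k)^\top z^k(q)}{\omega^\top p^k}=(1+N-b)(b-1)-V-(N-1)=(b-N)(2-b)-V.$$

The left-hand side is nonnegative at every stationary point on $S^n_A(\lambda)$, because $p^k\in S^n_A(\lambda)$. At such a point $b=2$ is impossible, since it would give $V=0$, hence $q=p^k$ and $b=1$. Therefore $b<2$ on every connected set of such points that contains $p^k$. The same inequality gives (3.1) for any admissible solution.

For existence, also in degenerate cases, we use Browder's theorem [1]. It states that the fixed points of a continuous family of self-maps of a compact convex set, indexed by $\lambda\in[0,1]$, contain a connected set that meets both $\lambda=0$ and $\lambda=1$. Apply it to the map sending $q\in S^n_A$ to the projection of $q+z^k(q)$ on $S^n_A(\lambda)$. □

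The *algorithm with step size* $t\in(0,1]$ starts in a positive vector $p^0\in S^n_A$ and sets

$$p^{k+1}=sp^k+tq^k,\qquad s=1-t, \tag{3.2}$$

where $q^k$ is an admissible solution to $LSPP_k$. Our results hold for every choice of admissible solutions, and hence for the choice made in [6].

## 4 The economy in which the algorithm cycles

**Definition 4.1** *The algorithm* cycles *in an economy if all vectors in $S^n_A$ are positive and the following holds for every $p^0$ in some nonempty relatively open subset of $S^n_A$. Each $LSPP_k$ has exactly one admissible solution, this solution is a vertex of $S^n_A$, and $\{p^k\}$ approaches a nonconstant periodic sequence that does not contain $p^*$.*

**Theorem 4.1** *For every $t\in(\frac12,1]$ there is a Cobb-Douglas economy, satisfying Assumption 2.1 and having as many activities as commodities, in which the algorithm with step size $t$ cycles.*

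The first lemma reduces the theorem to a system of inequalities. It is proved in the appendix.

**Lemma 4.1** *Let $z$ be given by (2.2) with $\alpha\ge0$, $e^\top\alpha=1$, $\omega\ge0$ and $\omega\ne0$. Let $2\le K\le n+1$. Let $\{p^k\}$ and $\{q^k\}$ be $K$-periodic sequences of positive vectors in $S^n$ that satisfy (3.2), $q^k\ne p^k$ and $\omega^\top q^k<2\omega^\top p^k$. Suppose that for some $c>0$*

$$(q-q^k)^\top z^k(q)\le-c(1-w_k) \tag{4.1}$$

*for all $k\in\{0,\dots,K-1\}$ and all convex combinations $q=\sum_{j=0}^{K-1}w_jq^j$ with $\omega^\top q\le2\omega^\top p^k$.*

*Then there are $n+1$ activities satisfying Assumption 2.1 with which the algorithm cycles, for all positive shares and endowments close enough to $\alpha$ and $\omega$, and all step sizes in $(0,1]$ close enough to $t$.*

We build the two sequences one commodity at a time. The nominal income of the consumer first falls quickly and then rises slowly. A first group of commodities secures (4.1) for the recently visited vertices while income falls. One further commodity does the same while income rises. A last group, with very small budget shares, deals with all remaining vertices.

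Fix $t\in(\frac12,1]$ and choose $\rho$ such that

$$\max\{s,\,t/2\}<\rho<(1+t)/3. \tag{4.2}$$

This is possible precisely because $t>\frac12$. Put $\theta=t/\rho\in(1,2)$ and $\nu=(\rho-s)/t\in(0,1)$. For $\kappa=\frac12$ the number

$$\gamma=1-\nu\kappa-2(1-\kappa)/\theta$$

equals $(1+t-3\rho)/(2t)$ and lies in $(0,1)$. We can therefore fix $\kappa\in(0,\frac12)$ such that

$$9\kappa^2\ge2,\qquad0<\gamma<1,\qquad\gamma(1-\gamma)>(1-2\kappa)\nu. \tag{4.3}$$

Also fix $\phi\in(s/\rho,1)$.

Let $h$ be a large integer, $T=h^4$ and $K=h^4+h^6$. The symbols $O(\cdot)$ and $o(1)$ refer to $h\to\infty$, and $c$ is a positive constant that may change from line to line. The implied bounds depend only on $t,\rho,\kappa$ and $\phi$. All sequences below are $K$-periodic.

For a sequence $x$ let $\hat x_j=(x_{j+1}-sx_j)/t$. We call $x$ a *price path* if all $x_j$ and $\hat x_j$ are positive. A commodity with price $x_j$ in $p^j$ and price $\hat x_j$ in $q^j$ obeys (3.2). Income will be the price path $m$ defined by $m_0=1$ and $m_{j+1}=\rho_jm_j$, where

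$$\rho_j=\rho\quad(0\le j<T),\qquad\rho_j=\rho^{-1/h^2}\quad(T\le j<K).$$

Let $\nu_j=\hat m_j/m_j=(\rho_j-s)/t$ and $\tau_j=1-s/\rho_j$. For $0\le j<T$ we have $\nu_j=\nu$. For $T\le j<K$ we have $1<\nu_j=1+o(1)$ and $\frac12<\tau_j\le1$. In particular $\nu\le\nu_j<2$, $\rho_j<2$ and $1/\tau_j=O(1)$ for all $j$.

Consider a date $k\in\{0,\dots,K-1\}$, and represent the dates modulo $K$ by $k-K<j\le k$. Call $j$ *recent* if $k-h\le j<k$, and *distant* if $j<k-h$. Put $\mu_j=\hat m_j/m_k$. Let $w$ be any vector of convex weights with

$$N=\sum_jw_j\mu_j\le2,$$

and define

$$a=1-w_k,\qquad W=\sum_{j\ne k}w_j\mu_j,\qquad B=N-\nu_k=W-\nu_ka,$$

$$Y=\sum_{j\ne k}w_j(1+\mu_j)=a+W,\qquad Z=\sum_{j\text{ distant}}w_j(1+\mu_j).$$

Then $Z\le Y\le3$ and $|B|\le2Y$. All estimates below are uniform in $k$ and $w$.

For a price path $x$ put $r=\hat x_k/x_k$, $r'=\sum_jw_j\hat x_j/x_k$ and

$$M(x)=(1+N-r')(r'-r)-B.$$

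Suppose that commodity $i$ has price path $x^i$ and that $\omega^\top p^j$ is proportional to $m_j$. By (2.2) we have $z^k_i(q)=\alpha_i\,\omega^\top p^k\,(1+N-q_i/p^k_i)/p^k_i-\omega_i$. Hence, for $q=\sum_jw_jq^j$,

$$(q-q^k)^\top z^k(q)=\omega^\top p^k\sum_i\alpha_iM(x^i). \tag{4.4}$$

So we need price paths for which a fixed positive combination of the values $M(x)$ is bounded above by a negative multiple of $a$.

Most of our paths are close to $m$. For a real sequence $\xi$ let

$$\tilde\xi_j=\xi_j+\frac{\xi_{j+1}-\xi_j}{\tau_j},\qquad D=\sum_jw_j\mu_j(\tilde\xi_j-\xi_k),\qquad d=\nu_k(\tilde\xi_k-\xi_k),$$

$$U=D-d=\sum_{j\ne k}w_j\bigl(\mu_j(\tilde\xi_j-\xi_k)-d\bigr).$$

If $x_j=m_j(1+\varepsilon\xi_j)$ then $\hat x_j=\hat m_j(1+\varepsilon\tilde\xi_j)$, so $x$ is a price path for small $|\varepsilon|$. With $\varepsilon'=\varepsilon/(1+\varepsilon\xi_k)$ we have $r'=N+\varepsilon'D$ and $r=\nu_k+\varepsilon'd$. Consequently

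$$M(x)=\varepsilon'(U-BD)-\varepsilon'^2UD. \tag{4.5}$$

The coefficients of $\varepsilon$ and $\varepsilon^2$ in (4.5) are

$$\Lambda(\xi)=U-BD\qquad\text{and}\qquad Q(\xi)=-\xi_k(U-BD)-UD.$$

For a sequence of vectors we define $Q$ as the sum over the coordinates, so that products become inner products.

**Lemma 4.2** *There is a sequence $\xi$ of unit vectors in $\Re^{T+1}$ such that*

$$Q(\xi)\le\begin{cases}-cY+O(1)Z&\text{if }0\le k<T,\\ O(1)Y&\text{if }T\le k\le T+h,\\ O(1)Z&\text{if }T+h<k<K.\end{cases}$$

**Proof:**
Since $(1-\rho)/\theta=\rho(1-\rho)/t<\frac12$, the number $\beta=\kappa/(1-(1-\rho)/\theta)$ lies in $(0,1)$. The matrix $(y^{|i-j|})_{i,j}$ is positive definite for $|y|<1$. Hence there are unit vectors $\xi_0,\dots,\xi_T$ with

$$\xi_i^\top\xi_j=\beta\rho^{|i-j|}+(1-\beta)(1-\theta)^{|i-j|}. \tag{4.6}$$

Put $\xi_j=\xi_0$ for $T<j\le K$. All vectors $\tilde\xi_j$ have norm $O(1)$.

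*Case 1:* $T\le k<K$. Since $\|U\|=O(1)Y$ and $\|D\|=O(1)$, we have $Q(\xi)=O(1)Y$. If $k>T+h$ then $d=0$ and $\tilde\xi_j=\xi_k$ for all recent $j$. In that case $U=D$ has norm $O(1)Z$, and so $Q(\xi)=O(1)Z$.

*Case 2:* $0\le k<T$. Here $d=(\xi_{k+1}-\xi_k)/\theta$. The vector $g=\xi_k+d$ is a convex combination of $\xi_k$ and $\xi_{k+1}$, so $\|g\|\le1$. In $g^\top\xi_j$ the second term of (4.6) cancels, which leaves

$$g^\top\xi_j=\kappa\rho^{k-j}=\kappa m_k/m_j\qquad(0\le j\le k). \tag{4.7}$$

In particular $\xi_k^\top d=\kappa-1$. From $\|\xi_k+\theta d\|=1$ we then get $\|d\|^2=2(1-\kappa)/\theta$.

Let $\zeta=g^\top U+\kappa B$. Substituting $D=d+U$ gives

$$\begin{aligned}Q(\xi)&=-g^\top U+B\,\xi_k^\top d+B\,\xi_k^\top U-\|U\|^2\\&=-\zeta-(1-2\kappa)B+\tfrac14B^2-\|U-\tfrac12B\xi_k\|^2.\end{aligned}$$

The last norm is at least $|g^\top(U-\frac12B\xi_k)|=|\zeta-\frac32\kappa B|$. Moreover, by (4.3),

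$$(\zeta-\tfrac32\kappa B)^2+\zeta^2\ge\tfrac98\kappa^2B^2\ge\tfrac14B^2.$$

Therefore

$$Q(\xi)\le-\zeta+\zeta^2-(1-2\kappa)B. \tag{4.8}$$

It remains to evaluate

$$\zeta=g^\top(U+B\xi_k)=\sum_{j\ne k}w_j\bigl(\mu_j\,g^\top\tilde\xi_j-\nu\,g^\top\tilde\xi_k\bigr).$$

We have

$$\nu\,g^\top\tilde\xi_k=g^\top(\nu\xi_k+d)=\nu\kappa+\kappa-1+2(1-\kappa)/\theta=\kappa-\gamma.$$

For $0\le j<k$ we have $\mu_j\tilde\xi_j=(m_{j+1}\xi_{j+1}-sm_j\xi_j)/(tm_k)$, so (4.7) gives $\mu_jg^\top\tilde\xi_j=\kappa$. For $-h\le j<0$ we have $\tilde\xi_j=\xi_0$, so $\mu_jg^\top\tilde\xi_j=\kappa\hat m_j=\kappa+o(1)$. For distant $j$ this term is $O(1)\mu_j$. Thus

$$\zeta=\gamma a+o(1)Y+O(1)Z.$$

Inserting this in (4.8), and using $a^2\le a$ and $B=W-\nu a$, we obtain

$$Q(\xi)\le-\bigl(\gamma(1-\gamma)-(1-2\kappa)\nu\bigr)a-(1-2\kappa)W+o(1)Y+O(1)Z.$$

By (4.3) and $\kappa<\frac12$ this is at most $-cY+O(1)Z$. □

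For the dates at which income rises we use a real sequence $\eta$ with $\eta_0=0$ and increments

$$\Delta_j=\eta_{j+1}-\eta_j=\frac{h^3}{(h+j-T)^2}\qquad(T\le j<K).$$

These increments sum to $O(h^2)$. For $0\le j<T$ let $\Delta_j$ be the negative constant that makes $\eta$ periodic. Then $\Delta_j=O(h^{-2})$ for $-h\le j<T$, and all $\eta_j$ and $\tilde\eta_j$ are $O(h^2)$.

**Lemma 4.3** *The sequence $\eta$ satisfies*

$$\Lambda(\eta)\le\begin{cases}o(1)Y+O(h^2)Z&\text{if }0\le k<T,\\-c\Delta_kY+O(h^2)Z&\text{if }T\le k<K.\end{cases}$$

**Proof:**

*Case 1:* $0\le k<T$. For $j=k$ and for recent $j$ we have $\tilde\eta_j-\eta_k=O(1/h)$. So $d=O(1/h)$ and $U=O(1/h)Y+O(h^2)Z$. The bound follows from $\Lambda(\eta)=(1-B)U-Bd$.

*Case 2:* $T\le k<K$. We first show that

$$\tilde\eta_k-\tilde\eta_j\ge\Delta_k/4\qquad\text{for all recent }j. \tag{4.9}$$

For $T<i<K$ we have $\Delta_{i-1}-\Delta_i\le2\Delta_{i-1}/h$ and $\tau_i=\tau_{i-1}>\frac12$. Hence

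$$\tilde\eta_i-\tilde\eta_{i-1}=\Delta_{i-1}-(\Delta_{i-1}-\Delta_i)/\tau_i\ge\Delta_i/2.$$

Also $\tilde\eta_T-\tilde\eta_{T-1}\ge\Delta_T$, because $\Delta_{T-1}<0$. This proves (4.9) for $j\ge T-1$. If a recent $j$ is smaller than $T-1$, the additional increments sum to $O(1/h)$. In that case $k\le T+h$ and $\Delta_k\ge h/4$, so (4.9) holds again.

Let $\Gamma=\sum_{j\ne k}w_j\mu_j(\tilde\eta_k-\tilde\eta_j)$. By (4.9), $\Gamma\ge\frac14\Delta_kW-O(h^2)Z$. Since $D=N\Delta_k/\tau_k-\Gamma$ and $d=\nu_k\Delta_k/\tau_k$,

$$\Lambda(\eta)=-\frac{\Delta_k}{\tau_k}\bigl(B^2+(\nu_k-1)B\bigr)-(1-B)\Gamma.$$

From $N\le2$ and $1<\nu_k<2$ we get $0\le1-B\le3$. Therefore

$$\Lambda(\eta)\le-\tfrac14\Delta_k\bigl(B^2+(1-B)W\bigr)+o(1)\Delta_kY+O(h^2)Z.$$

Substituting $B=W-\nu_ka$ gives

$$B^2+(1-B)W=W(1-a)+a^2+o(1)Y.$$

If $a\ge\frac12$ then $W(1-a)+a^2\ge\frac14\ge Y/12$. If $a<\frac12$ then $W(1-a)+a^2\ge W/2$, and $W\ge c(Y-Z)$ because $\mu_j\ge\nu\rho^{1/h}\ge c$ for all recent $j$. Since $\Delta_k\le h$, the bound follows in both cases. □

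The distant vertices are handled by price paths that sink for $h$ iterations and then recover in two jumps. Let $R=\phi^{-h/2}$.

**Lemma 4.4** *There are price paths $x^0,\dots,x^{K-1}$ such that*

$$\sum_{i=0}^{K-1}M(x^i)\le O(KR^2)Y-cR^3Z.$$

**Proof:**
Fix $i$. Define $y_{i-h+j}=\phi^j$ for $0\le j\le h$, so that $y_i=R^{-2}$. Let $y_{i+1}=R^{-1}$, and let $y_j=1$ at the other dates of a period. Let $x=x^i$ be given by $x_j=(m_j+m_i)y_j$. Then

$$s<\rho\phi\le x_{j+1}/x_j\le2R,$$

so $x$ is a price path and $0<r\le4R$.

Put $P=\sum_{j\ne k}w_j\hat x_j/x_k$, so that $r'-r=P-ar$. Since

$$\frac{\hat x_j}{x_k}\le4R^2\,\frac{m_j+m_i}{m_k+m_i}\le4R^2\Bigl(1+\frac{\mu_j}{\nu}\Bigr),$$

we have $0\le P\le O(R^2)Y$. Consequently

$$\begin{aligned}M(x)&=(1+\nu_k-r)(P-ar)-B+\bigl(B-(r'-r)\bigr)(r'-r)\\&\le3P-rP+ar^2+|B|+\tfrac14B^2\\&\le O(R^2)Y-rP.\end{aligned}$$

For $i\ne k$ we discard the term $-rP$. For $i=k$ we have $r\ge(\rho R-s)/t\ge cR$ and $x_k=2m_kR^{-2}$. Every distant $j$ then has $y_{j+1}=1\ge y_j$, which gives $\hat x_j\ge\hat m_j+m_k$. So $P\ge R^2Z/2$ and $rP\ge cR^3Z$. □

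**Proof of Theorem 4.1:**
We have $\Delta_k\ge h/4$ for $T\le k\le T+h$, and $\Delta_k\ge h^{-9}/4$ for $T\le k<K$. Lemmas 4.2 and 4.3 therefore give, at every date $k$,

$$Q(\xi)+\Lambda(\eta)\le-ch^{-9}Y+O(h^2)Z.$$

The number $R$ grows exponentially in $h$, whereas $K$ grows polynomially. By Lemma 4.4 we can fix $h$ so large that, for some $c_0>0$ and all $k$ and $w$,

$$Q(\xi)+\Lambda(\eta)+R^{-5/2}\sum_iM(x^i)\le-c_0Y\le-c_0a. \tag{4.10}$$

For small $\varepsilon>0$ introduce the following commodities and weights.

i) For each coordinate $\xi^{(i)}$ of $\xi$, two commodities with price paths $m_j(1\pm\varepsilon\xi^{(i)}_j)$, each with weight $1/(2\varepsilon^2)$.

ii) One commodity with price path $m_j(1+\varepsilon\eta_j)$ and weight $1/\varepsilon$.

iii) The $K$ commodities of Lemma 4.4, each with weight $R^{-5/2}$.

Now that $h$ is fixed, $|B|$ and $|U|$ are bounded by a multiple of $a$. By (4.5) the weighted sum of the values $M(x)$ differs from the left-hand side of (4.10) by at most a multiple of $\varepsilon a$. For small $\varepsilon$ it is therefore at most $-c_0a/2$.

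Add a commodity with price path $m$ and weight zero, and let $\omega$ be its unit vector. Multiply all prices by a common factor so small that they sum to less than one in every $p^j$ and $q^j$. This does not change any $M(x)$. Add a last commodity with weight zero whose price makes these sums equal to one. It also obeys (3.2). Let $\alpha$ be the vector of normalized weights.

By (4.4), condition (4.1) holds. Moreover $K\le n+1$, and $\omega^\top q^k/\omega^\top p^k=\nu_k$ is less than two and different from one. The theorem now follows from Lemma 4.1. □

## 5 Convergence issues

We now show that the bound in Theorem 4.1 cannot be lowered.

**Theorem 5.1** *Let Assumptions 2.1 and 2.2 hold, let $\omega>0$, and let $0<t\le\frac12$. Then $p^k$ converges to $p^*$ from every positive starting point in $S^n_A$.*

**Proof:**
Let $N_k$, $b_k$ and $V_k$ be the quantities of Section 3 at $q=q^k$, and put $x=t/s\le1$. Then $p^{k+1}$ is a multiple of $p^k+xq^k$. Taylor's theorem and Assumption 2.2ii) give

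$$E(p^k+xq^k)\ge E(p^k)\bigl(1+xb_k-\tfrac12x^2V_k\bigr).$$

Using (3.1) and $x\le1$ we obtain

$$\frac{\Psi(p^{k+1})}{\Psi(p^k)}\ge1+\frac{x(b_k-N_k)-\frac12x^2V_k}{1+xN_k}\ge1+\frac{x\,b_k}{6}\,(b_k-N_k). \tag{5.1}$$

Here $b_k\ge N_k\ge\min_i\omega_i/\max_i\omega_i$. As $\Psi$ is bounded on $S^n_A$, it follows that $b_k-N_k\to0$. By (3.1) also $V_k\to0$.

The iterates stay in the set $\{p\in S^n_A\mid\Psi(p)\ge\Psi(p^0)\}$, which is compact and consists of positive vectors. Let $(p,q)$ be a limit point of $(p^k,q^k)$. Then $q^\top\nabla^2E(p)q=0$, so $q=p$. Passing to the limit in $LSPP_k$ and using $\nabla z(p)p=0$ shows that $p$ is a stationary point of $z$ on $S^n_A$. Hence $p=p^*$. □

Theorems 4.1 and 5.1, together with Property 2.1, give the main result.

**Theorem 5.2** *Let $t\in(0,1]$. The algorithm with step size $t$ converges to $p^*$ from every positive starting point in $S^n_A$, in every Cobb-Douglas economy satisfying Assumption 2.1, if and only if $t\le\frac12$.*

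The cycles of Section 4 use the fact that income varies over $S^n$. This can be prevented by measuring the commodities in units such that $\omega=e$. Longer steps then become safe, but the full step does not.

**Theorem 5.3** *Consider Cobb-Douglas economies with $\omega=e$ that satisfy Assumption 2.1.*

*i) If $2t+\log(1-t)>0$, that is, if $0<t<0.7968\ldots$, then $p^k$ converges to $p^*$ from every positive starting point in $S^n_A$.*

*ii) There is such an economy with 18 commodities and 18 activities in which the algorithm cycles for $t=1$ and for all $t<1$ close enough to one.*

**Proof:**
i) Put $u_i=q^k_i/p^k_i-1\ge-1$. Since $N_k=1$, inequality (3.1) reads $\sum_i\alpha_iu_i^2\le\sum_i\alpha_iu_i=b_k-N_k$. The function $(y-\log(1+y))/y^2$ is decreasing for $y>-1$, so

$$\log(1+tu_i)\ge tu_i+(t+\log(1-t))u_i^2.$$

Since $t+\log(1-t)<0$, it follows that

$$\log\Psi(p^{k+1})-\log\Psi(p^k)\ge(2t+\log(1-t))(b_k-N_k).$$

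This replaces (5.1) in the proof of Theorem 5.1.

ii) Let $t=1$ and $K=9$. Consider the periodic sequences

$$(u_0,\dots,u_8)=\bigl(1,\tfrac32,\dots,(\tfrac32)^8\bigr),\qquad(v_0,\dots,v_8)=(R^{-2},R^{-1},1,\dots,1).$$

As price paths take the nine shifts of $u$, each with weight $1$, and the nine shifts of $v$, each with weight $R^{-5/2}$. The prices have the same sum at every date, so one common factor normalizes them. Here $q^j=p^{j+1}$ and income is constant. So (4.4) applies with $N=1$ and $B=0$, and $M(x)\le(2-r)(r'-r)$. Put

$$H_x(i)=\sum_{k=0}^8\Bigl(2-\frac{x_{k+1}}{x_k}\Bigr)\frac{x_{k+i}-x_{k+1}}{x_k}.$$

The sum of $(2-r)(r'-r)$ over the nine shifts of $x$ equals $\sum_{j\ne k}w_jH_x(j+1-k)$. Hence (4.1) holds if

$$H_u(i)+R^{-5/2}H_v(i)<0\qquad\text{for }i=0,2,3,\dots,8.$$

With $\delta=(2/3)^8$ we have $H_u(0)=-2+(2-\delta)(1-\delta)<0$. As $R\to\infty$ we have $H_v(0)=O(R^2)$, and $H_v(i)=-R^3+O(R^2)$ for $i=2,\dots,8$. All eight inequalities therefore hold for large $R$. Apply Lemma 4.1 with $\alpha$ and $\omega$ unchanged. □

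## 6 Conclusions

Kremers and Talman [6] showed that every linear problem in their sequence can be solved. Their result cannot be extended to global convergence, even for one Cobb-Douglas consumer. In that class no constant step size above one half gives a guarantee, and every positive constant step size up to one half does.

In our cycles every $q^k$ is a vertex of $S^n_A$ with positive prices. Shortening the step only when $q^k$ lies on the boundary of $S^n_A$ therefore produces the same cycles. Shortening it only when a price vanishes leaves the cycles for $t=1$ in place. So the perturbation, which the pivot steps of [6] no longer need at such points, still matters for convergence.

Full steps can nevertheless be tried. For $t=\frac12$ the proof of Theorem 5.1 goes through for any $p^{k+1}\in S^n_A$ with $\Psi(p^{k+1})\ge\Psi(\frac12(p^k+q^k))$. Under the assumptions of that theorem the algorithm thus also converges if it takes whichever of the full step and the half step gives the larger value of $\Psi$.

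The economies of Theorem 4.1 are large, and we have not determined the threshold for a fixed number of commodities. For $\omega=e$, Theorem 5.3 gives bounds but not the exact threshold. We make no convergence claim for economies whose excess demand is not of the form (2.1).

## Appendix

**Proof of Lemma 4.1:**
Let $v^j=q^j$ for $0\le j<K$, and let $v^j$ be the barycentre of $q^0,\dots,q^{K-1}$ for $K\le j\le n$. Fix $k\in\{0,\dots,K-1\}$. Every point in the convex hull of $v^0,\dots,v^n$ can be written as

$$q=(1-a)v^k+av,\qquad v=\sum_{j\ne k}\pi_jv^j,$$

where $a\in[0,1]$ and $\pi$ is a vector of convex weights. For $p>0$ put

$$F=(v-v^k)^\top\bigl(z(p)+\nabla z(p)q\bigr).$$

We claim that for $p=p^k$ and all $(a,\pi)$,

$$F<0\qquad\text{or}\qquad\omega^\top q>2\omega^\top p. \tag{A.1}$$

Indeed, $q$ is a convex combination of $q^0,\dots,q^{K-1}$ with $1-w_k\ge a/2$. If $a>0$ and $\omega^\top q\le2\omega^\top p^k$, then (4.1) gives $F\le-c/2$. Since $\omega^\top q^k<2\omega^\top p^k$, this extends to $a=0$ by continuity.

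The pairs $(a,\pi)$ form a compact set, and the inequalities in (A.1) are strict. So there is a $\delta>0$ such that, for all $k$, (A.1) remains true when each of $\alpha$, $\omega$, $p$ and $v^0,\dots,v^n$ is moved by at most $\delta$. Take $\delta$ so small that all these price vectors remain positive and $\|q^k-p^k\|>3\delta$ for all $k$.

Move the points $v^j$ within $S^n$ by less than $\delta/2$, so that the matrix $G$ with columns $v^0,\dots,v^n$ is invertible. Let $A=-(G^{-1})^\top$. Then $S^n_A$ is the simplex with vertices $v^0,\dots,v^n$. If $Ay\ge0$ then $-y=G^\top Ay\ge0$, so Assumption 2.1 holds. Take any positive shares and endowments within $\delta$ of $\alpha$ and $\omega$.

Let $p\in S^n_A$ with $\|p-p^k\|\le\delta$, and let $q$ be an admissible solution to the problem linearized in $p$. By Lemma 3.1 such a solution exists and satisfies $\omega^\top q<2\omega^\top p$. So $F<0$ by (A.1). Stationarity of $q$, tested against $v^k$, gives $aF\ge0$. Hence $a=0$ and $q=v^k$.

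With step size $t'$ the next iterate $p'=(1-t')p+t'v^k$ satisfies

$$\|p'-p^{k+1}\|\le(1-t')\delta+\tfrac12t'\delta+|t'-t|\,\|q^k-p^k\|.$$

This is at most $\delta$ when $t'$ is close enough to $t$. From every starting point in $S^n_A$ within $\delta$ of $p^0$, the algorithm therefore selects $v^0,\dots,v^{K-1}$ cyclically. Such starting points contain a nonempty relatively open set, because (3.2) and periodicity make $p^0$ a convex combination of the $q^j$, so that $p^0$ lies within $\delta/2$ of $S^n_A$.

One period of the algorithm acts as an affine contraction with factor $(1-t')^K$, so the iterates approach a periodic sequence. This sequence is not constant, because $\|v^k-p\|>\delta$ at every step. Finally, each of its points $p$ lies within $\delta$ of some $p^k$ and differs from $v^k$. Applying (A.1) with $q=p$ gives $(p-v^k)^\top z(p)<0$. Hence $p$ is not an equilibrium price vector. □
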